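# A Short Proof of the CVaR-Optimal Pricing Policy for a Single Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has one item and finitely many periods in which to sell it, and maximizes the Conditional Value-at-Risk (CVaR) of revenue. Gönsch, Hassler and Schur (2018) characterized the optimal policy for i.i.d. customers with a smooth, strictly decreasing purchase probability and a strictly concave revenue function. The price is constant at first and then follows the risk-neutral price. We give a short proof of their characterization under the same assumptions. The convex conjugate of the value function can be written down directly: each additional period multiplies it by the probability of no sale and then caps its slope at one. One tangent inequality verifies this formula, and the other structural results for a single unit follow from it. We also show that the resulting price sequence is the unique one maximizing the CVaR of total revenue, without assuming that the Bellman equation represents this objective correctly.

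**Keywords:** Revenue Management, Dynamic Pricing, Conditional Value-at-Risk, Dynamic Programming, Convex Conjugate

## 1 Introduction

In dynamic pricing, a seller revises the price of a limited stock as a deadline approaches. The usual objective is expected revenue, which suits a firm that repeats the sale many times. The owner of a single house cannot average over repetitions and may care more about bad outcomes. Conditional Value-at-Risk (CVaR) expresses this concern as the mean revenue over the worst fraction $\alpha$ of outcomes.

Gönsch et al. (2018) study this objective through a max–min Bellman equation whose state contains the probability level $\alpha$. Their main theorem (Proposition 1 there) solves the equation for one unit of capacity. Their Propositions 2–7 describe the solution further, and show in particular that a risk-averse seller holds the price constant before joining the risk-neutral markdown.

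Their proof differentiates the value function, which is known only implicitly. Six regularity properties are therefore carried through an induction together with the propositions. The argument uses second derivatives and their subdifferentials at kinks, four cases for the optimization, and the implicit function theorem. Two further inductions give the monotonicity of the level and the explicit formula.

Our contribution is a simpler proof of all these single-unit results under the original assumptions, P.1–P.4 below. Let $F$ be the distribution function of the willingness-to-pay, and define

$$D_0(v)=v,\qquad D_t(0)=0,\qquad D_t'=\min\{1,(F D_{t-1})'\}.$$

We show that the value function is the convex conjugate of $D_t$. The only substantial step is a tangent inequality, which proves both that $D_t$ is convex and that every price but one is suboptimal. No optimal price is ever differentiated, and the only second derivative needed is that of $F$. We also verify optimality for the original objective, and obtain the explicit formula for every $F$ satisfying the assumptions. Capacities above one are not considered.

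Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The supplement contains complete proofs, which use only elementary calculus and convexity.

## 2 Literature review

### 2.1 Dynamic pricing with a risk-averse seller

The risk-neutral model goes back to Gallego and van Ryzin (1994). Risk has since been incorporated through a variance penalty (Feng and Xiao 1999), a revenue target (Levin et al. 2008) and utility functions (Li and Zhuang 2009).

The closest work is Gönsch et al. (2018), and theirs is the only earlier proof of the single-unit results that we know. The content of our Propositions 2 and 3 and the uniform case of Proposition 5 is due to them. Their Lemma 2 identifies the optimal price with the slope of the value function, which suggests passing to the conjugate. Our identity (S.1) is a version of the sign argument in their Supplement S.2. We do not assume any of their results.

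### 2.2 CVaR in sequential decisions

The conjugacy between $\alpha\,\mathrm{CVaR}_\alpha$ and the expected shortfall below a target is classical (Rockafellar and Uryasev 2000, Ogryczak and Ruszczyński 2002). Bäuerle and Ott (2011) use the shortfall representation for Markov decision processes, and Jeong and Hong (2026) use it for optimal stopping. We take the change of variables from this literature. What we add is the explicit recursion for $D_t$ and its verification.

The Bellman equation with a changing probability level rests on a decomposition by Pflug and Pichler (2016). Hau et al. (2023) show that such equations can overstate the optimal CVaR, and Godbout and Durand (2025) analyze the cause. For this reason, Proposition 4 treats the original objective directly.

## 3 Modeling CVaR for a single unit

### 3.1 Setting and assumptions

Periods are counted backwards, $t=T,\dots,1$, and an unsold item has no value. One customer arrives per period and buys if the price is at most his willingness-to-pay. These valuations are i.i.d. on $[0,1]$ with distribution function $F$, so price $r$ sells with probability $p(r)=1-F(r)$. Throughout, we make the assumptions of Gönsch et al. (2018), written here in terms of $F$:

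- **P.1.** $F$ is twice continuously differentiable on $[0,1]$.
- **P.2.** $F'(r)>0$.
- **P.3.** $2F'(r)+rF''(r)>0$, that is, $(r\,p(r))''<0$.
- **P.4.** $F(0)=0$ and $F(1)=1$.

Derivatives at endpoints are one-sided, and $x^+=\max\{x,0\}$.

### 3.2 The risk-neutral problem

The maximal expected revenue $u_t$ with $t$ periods remaining satisfies

$$u_0=0,\qquad u_t=\max_{r\in[0,1]}\{F(r)\,u_{t-1}+p(r)\,r\}.\tag{1}$$

### 3.3 Problem statement

For a revenue $R$ with finitely many values and $\alpha\in(0,1]$, CVaR is defined by

$$\alpha\,\mathrm{CVaR}_\alpha(R)=\min\{\mathbb E[YR]:\ 0\le Y\le 1,\ \mathbb E[Y]=\alpha\}.\tag{2}$$

The Value-at-Risk is $\mathrm{VaR}_\alpha(R)=\min\{x:\mathbb P(R\le x)\ge\alpha\}$. A policy is a sequence of prices $q_T,\dots,q_1$, posted until the item is sold. With $R$ the resulting revenue, the seller solves

$$\max_{q_T,\dots,q_1\in[0,1]}\mathrm{CVaR}_\alpha(R).\tag{3}$$

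### 3.4 Recursive formulation

The Bellman equation of Gönsch et al. (2018, equations (11)–(13)) is $V_0\equiv0$ and, for $\alpha\in[0,1]$,

$$V_t(\alpha)=\max_{r\in[0,1]}\ \min_{b,g}\ \{F(r)\,V_{t-1}(b)+p(r)\,r\,g\}\tag{4}$$

subject to

$$F(r)\,b+p(r)\,g=\alpha,\qquad b,g\in[0,1].\tag{5}$$

Here $b$ is the next probability level if there is no sale, and $g$ is the level after a sale.

**Remark 1** At $\alpha=0$ every price gives $V_t(0)=0$, and by convention the optimal price is $r_t(0)=0$. At $\alpha=1$, constraint (5) forces $F(r)b=F(r)$ and $p(r)g=p(r)$. Then (4) reduces to (1), so $V_t(1)=u_t$.

## 4 Structural properties for one unit

Section 4.1 solves (4) and recovers the theorem of Gönsch et al. Section 4.2 describes the price path, and Section 4.3 gives the explicit formula.

### 4.1 Analytical solution of the Bellman equation

Define functions on $[0,1]$ by $D_0(v)=v$ and, for $t\ge1$,

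$$G_t=F\cdot D_{t-1},\qquad D_t(v)=\int_0^v\min\{1,G_t'(x)\}\,dx.\tag{6}$$

**Lemma 1** *The functions in (6) are continuously differentiable, and there are numbers $0=\rho_0<\rho_1<\rho_2<\dots<1$ such that the following holds for every $t\ge1$.*

*(a) $0<D_t'\le D_{t-1}'\le1$ on $(0,1]$.*

*(b) $G_t'$ is strictly increasing, with $G_t'(0)=0$ and $G_t'(\rho_t)=1$. Hence $D_t$ is convex, equals $G_t$ on $[0,\rho_t]$, and has slope $1$ on $[\rho_t,1]$.*

*(c) Write the tangent to $D_{t-1}$ at $s\in(0,1]$ as $r\mapsto\beta(r-c)$. Then $0\le c<s$, and for all $r\in[0,1]\setminus\{s\}$,*

$$G_t(r)\ \ge\ \beta F(r)(r-c)^+\ >\ G_t(s)+G_t'(s)(r-s).\tag{7}$$

**Proposition 1** *Let $t\ge1$ and $\alpha\in(0,1]$, and let $s\in(0,\rho_t]$ be the solution of $G_t'(s)=\alpha$. The unique optimal price in (4) is $r_t(\alpha)=s$. At this price, the unique minimizing level is $b=D_{t-1}'(s)$. Moreover,*

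$$V_t(\alpha)=\alpha s-D_t(s)=\max_{v\in[0,1]}\{\alpha v-D_t(v)\}.\tag{8}$$

*Proof.* Supplement S.1 proves the lemma and S.2 proves the proposition.

In particular, the optimal price lies in $(0,1)$, and by Remark 1, $\rho_t=r_t(1)$ is the risk-neutral price. Eliminating $D_{t-1}$ from Proposition 1 gives the main theorem of Gönsch et al. in its original form.

**Proposition 2** *For $t\ge1$, the function $V_t$ is continuously differentiable with $V_t'=r_t$. The threshold*

$$\bar\alpha_t=p'\big(V_{t-1}'(1)\big)\big(V_{t-1}(1)-V_{t-1}'(1)\big)+1-p\big(V_{t-1}'(1)\big)$$

*lies in $[0,1)$ and satisfies $r_t(\bar\alpha_t)=\rho_{t-1}$. Given $\alpha\in(0,1]$, put*

$$b(r)=\begin{cases}(V_{t-1}')^{-1}(r)\ \text{ for } r\in(0,V_{t-1}'(1)], & \text{if }\alpha\le\bar\alpha_t,\\[2pt] 1\ \text{ for } r\in[0,1], & \text{if }\alpha>\bar\alpha_t.\end{cases}\tag{9}$$

*In the indicated range of $r$, the equation*

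$$\alpha-p'(r)\big(V_{t-1}(b(r))-r\,b(r)\big)-\big(1-p(r)\big)b(r)=0\tag{10}$$

*has exactly one solution $r$, and this is the optimal price. The optimal level is $b(r)$, the level $g$ is determined by (5), and*

$$V_t(\alpha)=\big(1-p(r)\big)\big(V_{t-1}(b(r))-r\,b(r)\big)+r\alpha.\tag{11}$$

*Proof.* See Supplement S.3.

### 4.2 Behavior of the optimal price

The next statement contains Propositions 2–6 of Gönsch et al. Since $T$ is arbitrary, it applies from any starting period.

**Proposition 3** *For $t\ge1$, the price $r_t$ is a continuous, strictly increasing map of $[0,1]$ onto $[0,\rho_t]$. Start in period $T$ at level $\alpha\in(0,1]$, put $s=r_T(\alpha)$, and follow the solution of (4).*

*(a) While the item is unsold, the level and the price in period $t$ are*

$$\alpha_t=D_t'(s),\qquad r_t(\alpha_t)=\min\{s,\rho_t\}.\tag{12}$$

*As time passes, the level never falls and the price never rises.*

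*(b) Let $t\ge2$. If $\alpha_t\le\bar\alpha_t$, the price is unchanged in period $t-1$. If $\alpha_t\ge\bar\alpha_t$, the price in period $t-1$ is $r_{t-1}(1)=r_t(\bar\alpha_t)\le r_t(\alpha_t)$.*

*(c) The total revenue $R$ satisfies $\mathrm{VaR}_\alpha(R)=s$.*

**Proposition 4** *For $\alpha\in(0,1]$, the prices in (12) are the unique solution of (3), and the optimal CVaR is $V_T(\alpha)/\alpha$.*

*Proof.* Supplements S.4 and S.5 prove Propositions 3 and 4.

Thus the seller posts the risk-neutral prices subject to a fixed ceiling $s$. The proof also interprets (6): $D_T(s)$ is the expected amount by which this policy's revenue falls short of its ceiling.

### 4.3 From the recursion to an explicit formula

Let $a_t^j=D_t'(\rho_j)$ for $t,j\ge0$, so that $a_t^j=1$ for $j\ge t$ and $a_t^0=0$ for $t\ge1$. By Lemma 1, the intervals $S_t^j=(a_t^{j-1},a_t^j]$ with $1\le j\le t$ partition $(0,1]$.

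**Proposition 5** *Let $1\le j\le t$, $n=t-j+1$ and $\alpha\in S_t^j$. Then $r_t(a_t^j)=\rho_j$, and $r=r_t(\alpha)$ is the unique solution in $(\rho_{j-1},\rho_j]$ of*

$$F(r)^n+nF(r)^{n-1}F'(r)(r-u_{j-1})=\alpha.\tag{13}$$

*The value is*

$$V_t(\alpha)=\alpha r-F(r)^n(r-u_{j-1}).\tag{14}$$

*For $t\ge2$, the next level lies in $S_{t-1}^{\min\{j,t-1\}}$.*

*If $F(r)=r$, then (13) has no other solution in $[0,1]$, and*

$$\rho_j=\frac{1+\rho_{j-1}^2}{2},\qquad a_t^j=2\rho_j\,a_{t-1}^j-\rho_j^2\,a_{t-2}^j\ \ \text{ for } j<t.\tag{15}$$

*Proof.* See Supplement S.6.

For $F(r)=r$, this is Proposition 7 of Gönsch et al.

## 5 Numerical example

Take $F(r)=r$, $T=10$ and $\alpha=0.8$. From (15), $\rho_6\approx0.800$, $\rho_7\approx0.820$ and $S_{10}^7\approx(0.74,0.85]$. Hence $j=7$, and (13) becomes $5r^4-4u_6r^3=0.8$ with $u_6\approx0.6406$. The solution is $s\approx0.812$. The seller posts this price in periods 10 to 7 and the risk-neutral price afterwards, in agreement with the example in Section 4.2 of Gönsch et al. (2018).

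## 6 Conclusions

Under P.1–P.4, the single-unit results of Gönsch et al. (2018) all follow from the recursion (6) and the inequality (7).

### 6.1 Managerial implications

Risk aversion enters the optimal single-unit policy through one number. A seller who knows the risk-neutral prices finds the ceiling from the scalar equation (13) and need not track the probability level during the sale.

### 6.2 Future research

The proof uses the fact that the first sale ends the process. With several units, the seller still makes decisions after a sale, and (6) no longer applies. We do not know whether a similarly direct description exists in that case.

## Supplement: Proofs

### S.1 Proof of Lemma 1

**Part (a).** We have $D_t'=\min\{1,\ F'D_{t-1}+FD_{t-1}'\}$, where $D_{t-1}$ is the integral of $D_{t-1}'$. The map from $D_{t-1}'$ to $D_t'$ therefore preserves continuity, positivity on $(0,1]$, and pointwise order. Since $D_1'\le1=D_0'$, smoothness and (a) follow by induction.

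**Parts (b) and (c).** Assume that $D_{t-1}$ is convex, as $D_0$ is. Its tangent at $s$ has slope $\beta>0$, is positive at $s$, and is at most $D_{t-1}(0)=0$ at $0$. Hence $0\le c<s$. As $D_{t-1}$ lies above both its tangent and zero, the first inequality in (7) holds.

Let $h(r)=F(r)(r-c)^+$. For $r>c$, P.2 and P.3 give

$$h''(r)=\Big(1-\frac cr\Big)\big(2F'(r)+rF''(r)\big)+\frac{2c}{r}F'(r)>0.\tag{S.1}$$

Thus $h$ vanishes on $[0,c]$ and is increasing and strictly convex on $[c,1]$. It is therefore convex and lies strictly above its tangent at $s$, except at $s$ itself. Since $\beta h$ and $G_t$ have the same value and slope at $s$, the second inequality in (7) follows.

Adding (7) to the same inequality with $r$ and $s$ exchanged shows that $G_t'$ is strictly increasing on $(0,1]$, and hence on $[0,1]$ by continuity. So $D_t$ is convex, and the induction continues.

It remains to locate $\rho_t$. We have $G_t'(0)=0$ and $G_t'(1)>D_{t-1}'(1)$, so inductively $G_t'(1)>1=D_t'(1)$. Hence $G_t'(\rho_t)=1$ for a unique $\rho_t\in(0,1)$. Finally, $D_t(\rho_t)=F(\rho_t)D_{t-1}(\rho_t)<D_{t-1}(\rho_t)$. Together with (a), this gives $G_{t+1}'(\rho_t)<G_t'(\rho_t)=1$, so $\rho_{t+1}>\rho_t$. ∎

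### S.2 Proof of Proposition 1

We prove by induction on $t$ that

$$V_t(\alpha)=\max_{v\in[0,1]}\{\alpha v-D_t(v)\}\qquad\text{for all }\alpha\in[0,1],\tag{S.2}$$

and obtain the other claims in the induction step. Both sides vanish if $t=0$ or $\alpha=0$.

Assume (S.2) for $t-1$. Fix $\alpha>0$ and $s\in(0,\rho_t]$ with $G_t'(s)=\alpha$. Take $\beta=D_{t-1}'(s)$ and $c$ from Lemma 1(c), and put $M=\alpha s-G_t(s)$.

Eliminating $g$ turns the objective of (4) into

$$L(r,b)=\alpha r+F(r)\big(V_{t-1}(b)-rb\big).$$

A level $b\in[0,1]$ is feasible exactly when $0\le\alpha-F(r)b\le 1-F(r)$. In particular, every $b\in[\alpha,1]$ with $F(r)b\le\alpha$ is feasible.

**The price $s$ yields $M$.** By the induction hypothesis, $V_{t-1}(b)-sb\ge-D_{t-1}(s)$. Since $D_{t-1}$ is convex and differentiable and $0<s<1$, equality holds exactly when $b=\beta$. Thus $L(s,b)\ge M$, with equality exactly at $b=\beta$. This level is feasible, because

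$$\alpha=D_t'(s)\le\beta\le1\qquad\text{and}\qquad F(s)\beta\le G_t'(s)=\alpha.$$

**Every price $r\ne s$ yields less.** By the induction hypothesis, $V_{t-1}$ is convex, with $V_{t-1}(0)=0$ and $V_{t-1}(\beta)=\beta s-D_{t-1}(s)=\beta c$. Hence $V_{t-1}(b)\le bc$ on $[0,\beta]$.

Choose the largest $b\in[\alpha,\beta]$ with $F(r)b\le\alpha$. It is feasible and satisfies $F(r)b=\min\{\alpha,\beta F(r)\}$, so

$$L(r,b)\le\alpha r-\min\{\alpha,\beta F(r)\}\,(r-c).\tag{S.3}$$

Let $\varphi(x)=\alpha x-\beta F(x)(x-c)^+$. Inequality (7) says that $\varphi(x)<M$ for all $x\ne s$. If $r\ge c$ and $\beta F(r)\le\alpha$, the right side of (S.3) equals $\varphi(r)$. Otherwise it is at most $\alpha c=\varphi(c)$. Since neither $r$ nor $c$ equals $s$, we get $L(r,b)<M$.

Therefore $s$ is the unique optimal price, and $V_t(\alpha)=M=\alpha s-D_t(s)$. This is the maximum in (S.2), because $D_t$ is convex and $D_t'(s)=\alpha$. ∎

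### S.3 Proof of Proposition 2

By Proposition 1, $r_t$ is the inverse of the continuous, strictly increasing bijection $D_t':[0,\rho_t]\to[0,1]$. For $\alpha<\alpha'$, (S.2) gives

$$r_t(\alpha)\le\frac{V_t(\alpha')-V_t(\alpha)}{\alpha'-\alpha}\le r_t(\alpha'),$$

so $V_t'=r_t$. Consequently $V_{t-1}'(1)=\rho_{t-1}$, also for $t=1$. For $t\ge2$, we have $(V_{t-1}')^{-1}=D_{t-1}'$ on $[0,\rho_{t-1}]$.

For any $r\in[0,1]$ and $b=D_{t-1}'(r)$, (S.2) yields

$$V_{t-1}(b)-rb=-D_{t-1}(r),\qquad\text{hence}\qquad p'(r)\big(V_{t-1}(b)-rb\big)+F(r)b=G_t'(r).\tag{S.4}$$

Taking $r=\rho_{t-1}$, where $b=1$, gives $\bar\alpha_t=G_t'(\rho_{t-1})\in[0,1)$. So $r_t(\bar\alpha_t)=\rho_{t-1}$, and $\alpha\le\bar\alpha_t$ holds exactly when $s=r_t(\alpha)\le\rho_{t-1}$. In both cases of (9) we therefore have $b(s)=D_{t-1}'(s)$. By (S.4), $s$ solves (10), and (11) restates (8).

For uniqueness, note that in the first case (10) reads $G_t'(r)=\alpha$. In the second case it reads $F(r)+F'(r)(r-u)=\alpha$, where $u=V_{t-1}(1)$ and $0\le u\le\rho_{t-1}<s$. The left side is at most $F(u)$ on $[0,u]$. By (S.1) with $c=u$, it increases strictly from $F(u)$ on $[u,1]$. So $s$ is the only solution in either case. ∎

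### S.4 Proof of Proposition 3

The first assertion holds because $r_t$ is the inverse of $D_t'$ on $[0,\rho_t]$.

**(a)** We have $\alpha_T=D_T'(s)$. If $\alpha_t=D_t'(s)$, then Proposition 1 gives the price $\min\{s,\rho_t\}$ and the next level $D_{t-1}'(\min\{s,\rho_t\})$. This level equals $D_{t-1}'(s)$, because $D_{t-1}'=1$ on $[\rho_t,1]$. That proves (12), and the monotonicity claims follow from Lemma 1.

**(b)** By (12), the next price is $\min\{r_t(\alpha_t),\rho_{t-1}\}$. Now use $\rho_{t-1}=r_{t-1}(1)=r_t(\bar\alpha_t)$ and the monotonicity of $r_t$.

**(c)** Choose $j$ with $\rho_{j-1}<s\le\rho_j$. The price $s$ is posted exactly in periods $T,\dots,j$. In these periods $\alpha_t=G_t'(s)>F(s)\alpha_{t-1}$, and $\alpha_{j-1}=1$. Hence

$$\mathbb P(R<s)=F(s)^{T-j+1}<\alpha\le1=\mathbb P(R\le s),$$

so $\mathrm{VaR}_\alpha(R)=s$. ∎

### S.5 Proof of Proposition 4

We first unroll (6). By Remark 1 and (8), $u_k=\rho_k-D_k(\rho_k)$, so $D_k(v)=v-u_k$ on $[\rho_k,1]$. This also holds for $k=0$. Since $D_k=FD_{k-1}$ on $[0,\rho_k]$, we obtain

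$$D_t(v)=F(v)^{t-j+1}(v-u_{j-1})\qquad\text{for } v\in[\rho_{j-1},\rho_j],\ 1\le j\le t.\tag{S.5}$$

**The policy (12) achieves $V_T(\alpha)$.** Let $\rho_{j-1}<s\le\rho_j$. The policy posts $s$ for $T-j+1$ periods and then earns $u_{j-1}$ in expectation if the item is still unsold. By (S.5), $\mathbb E[s-R]=D_T(s)$. Since $R\le s$, every $Y$ admissible in (2) satisfies

$$\mathbb E[YR]=\alpha s-\mathbb E[Y(s-R)]\ge\alpha s-D_T(s)=V_T(\alpha).$$

**No policy achieves more.** Fix any prices $q_T,\dots,q_1$. For $a\in[0,1]$, let $U_t(a)$ be the minimum in (2) at level $a$ for the revenue of $q_t,\dots,q_1$, with $U_0\equiv0$. Let $(b,g)$ satisfy (5) at price $q_t$ and level $a$. Take $Y=g$ if a sale occurs in period $t$, and otherwise take a minimizer for $U_{t-1}(b)$. This gives

$$U_t(a)\le F(q_t)\,U_{t-1}(b)+p(q_t)\,q_t\,g.\tag{S.6}$$

By induction, $U_t\le V_t$.

**Uniqueness.** Suppose that $U_t(\alpha_t)=V_t(\alpha_t)$, with $\alpha_t>0$ as in (12). By (S.6) and $U_{t-1}\le V_{t-1}$, the price $q_t$ is optimal in (4), so $q_t=r_t(\alpha_t)$. Taking $b=\alpha_{t-1}$ in (S.6) and using $F(q_t)>0$ then gives $U_{t-1}(\alpha_{t-1})=V_{t-1}(\alpha_{t-1})$. Starting from $t=T$, every solution of (3) therefore coincides with (12). ∎

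### S.6 Proof of Proposition 5

As the inverse of $D_t'$, the map $r_t$ sends $a_t^j$ to $\rho_j$ and $S_t^j$ onto $(\rho_{j-1},\rho_j]$. By (S.5), equations (13) and (14) are $D_t'(r)=\alpha$ and (8). The next level $D_{t-1}'(r)$ lies in $S_{t-1}^j$ if $j<t$, and equals $1$ if $j=t$.

Now let $F(r)=r$. The left side of (13) is $r^{n-1}\big((n+1)r-nu_{j-1}\big)$. It is strictly increasing on the interval where it is positive, so the solution is unique in $[0,1]$.

With $t=j$ and $\alpha=1$, (13) and (14) give $u_{j-1}=2\rho_j-1$ and $u_j=\rho_j^2$. Since also $u_0=\rho_0^2$, the first formula in (15) follows. Substituting $r=\rho_j$ and $n=m+1$ in (13) gives

$$a_{j+m}^j=\rho_j^{\,m}\big(1+m(1-\rho_j)\big)\qquad(m\ge0).$$

This also holds for $m=-1$, where both sides equal $1$. A sequence of this form satisfies the linear recurrence with characteristic polynomial $(x-\rho_j)^2$, which is the second formula in (15). ∎
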